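# How Co-clustering Overfits: The Exact Limit of the PAC-Bayesian Trade-off and a Memorization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby derived a training criterion for co-clustering from a PAC-Bayesian bound. It adds the empirical loss, weighted by a parameter $\beta$, to the mutual information that the clusters keep about row and column identities. This paper asks what the minimizer of that criterion does when it is offered more clusters than the data need. We answer the question exactly for large, sparsely observed block matrices with noisy labels.

When cells are few compared to observations, the minimizer is an optimal lossy code for the noise. Its training loss, test loss and information converge to values given by rate distortion theory. When the number of clusters is unrestricted and the noise is homogeneous, we compute the limit of the criterion and find a sharp threshold. For an $n\times n$ matrix it lies at an explicit constant times $n\ln n$ observations. Beyond it, memorizing a submatrix beats every lossy code. Along the way:

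- We determine all combinations of training loss, test loss and information budget that co-clusterings with few cells attain.
- We prove an inequality for Ferrers diagrams, which shows that no pattern of memorized entries is better than a single submatrix.
- We find the least information per observation needed to fit almost all of $N$ labels of entropy $H$. With $T=n\ln n/N$, it is $H$ for $T\ge 2H$ and $T-T^2/(4H)$ for $T\le 2H$.

## 1. Introduction

A generalization bound describes what cannot happen. Once the bound is turned into a training criterion, we also want to know what does happen at its minimum. The bound may be loose there, and the terms discarded on the way to the criterion may matter.

Co-clustering provides a concrete case. A co-clustering groups the rows and the columns of a partially observed matrix, such as viewers and movies, and attaches a label to each cell of the resulting grid. Seldin and Tishby (2010) bounded its expected loss in terms of the mutual information between the clusters and the row and column identities. They then proposed to minimize a trade-off between this information and the empirical loss.

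Their experiments used grids from $13\times6$ to $283\times283$, and all reached the same best test loss. The smallest grid hardly suffered when the weight $\beta$ of the empirical loss was increased. The largest one overfitted already at $\beta=1$. We ask what the minimizer does with its spare clusters and what this costs on new data.

There are two things it can do. The first is to *encode* the noise. Imagine that the movies are colored arbitrarily and that each viewer cluster holds a random rating for each color. A viewer can join a cluster whose ratings happen to agree with her own. She pays for this choice in information, and she receives random predictions on the movies she has not seen.

The second is to *memorize*. If the clusters are so small that an observation is alone in its cell, the cell can copy the observed label. The trade-off does not charge for cell labels.

The two mechanisms interact, because information spent on encoding also makes the clusters small. A row can therefore encode some of its entries and memorize others with the same bits.

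In section 2 we describe the setting and develop two tools, a converse and a matching construction. In section 3 we treat grids with few cells, where only encoding is possible, and obtain the whole regularization path. Section 4 contains the main result. There we remove the restriction on the number of clusters and find the optimal combination of encoding and memorization. Section 5 specializes the formulas to common losses, and section 6 compares them with earlier work.

## 2. Co-clustering as a Lossy Code

### 2.1 Setting

The matrix has $n$ rows and $n$ columns. Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. The loss $l(y,y')\in[0,1]$ vanishes exactly when $y=y'$. We assume that the matrix $(e^{-\beta l(y,y')})$ is nonsingular for every $\beta>0$. For the zero-one loss and the rescaled absolute and quadratic losses it is positive definite.

Rows and columns belong to finitely many *types*, which the learner does not know. The proportions of row type $u$ and column type $v$ converge to $\mu_u>0$ and $\nu_v>0$. An observation consists of a uniformly random entry and a label drawn from a distribution $W_{uv}$ determined by the types of the entry. Each $W_{uv}$ is fixed and has full support. We receive $N$ independent observations. As $n\to\infty$,

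$$\alpha=\frac Nn\to\infty,\qquad \frac{\ln n}{\alpha}\to T\in(0,\infty].$$

We write "w.h.p." for "with probability tending to one".

A co-clustering $Q$ consists of conditional distributions $q(c_1|x_1)$, $q(c_2|x_2)$ and $q(y|c_1,c_2)$, with finitely many clusters. It predicts by

$$q(y|x_1,x_2)=\sum_{c_1,c_2}q(y|c_1,c_2)\,q(c_1|x_1)\,q(c_2|x_2).$$

It is *hard* if all three distributions are deterministic. Let $\hat L(Q)$ and $L(Q)$ be the empirical and expected losses of this randomized predictor. Let $\bar I(X_i;C_i)$ be the mutual information, in nats, under the uniform distribution of $X_i$. The trade-off of Seldin and Tishby, divided by $N$, is

$$F_\beta(Q)=\beta\hat L(Q)+\mathcal I(Q),\qquad \mathcal I(Q)=\frac{\bar I(X_1;C_1)+\bar I(X_2;C_2)}{\alpha}.\tag{1}$$

We write $\omega(Q)=(\hat L(Q),L(Q),\mathcal I(Q))$. An *$\varepsilon$-minimizer* is an allowed co-clustering whose value is within $\varepsilon$ of the infimum of $F_\beta$. We say that *the minimizers converge to* $\omega^*$ if for every $\gamma>0$ there is $\varepsilon>0$ such that, w.h.p., every $\varepsilon$-minimizer satisfies $\|\omega(Q)-\omega^*\|\le\gamma$.

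A single cell gives $F_\beta\le\beta$. Hence only co-clusterings with $\mathcal I(Q)\le\beta+1$ matter for the minimization.

### 2.2 Rate Distortion Quantities

A *pair* $(K,\pi)$ consists of a channel $K(y'|y)$ and a distribution $\pi(y')$ on $\mathcal Y$. The channel will describe predictions on the sample, and $\pi$ will describe predictions on new entries. For a label distribution $W$ define

$$d=\sum_{y,y'}W(y)K(y'|y)l(y,y'),\qquad \ell=\sum_{y,y'}W(y)\pi(y')l(y,y'),$$

$$r=\sum_yW(y)\,D(K(\cdot|y)\|\pi).$$

The rate $r$ is convex and lower semicontinuous in the pair. We call the pair *matched* if $\pi$ is the output distribution of $K$ on input $W$. *Shrinking* the pair by $\eta$ means replacing $K$ with $(1-\eta)K+\eta\pi$. This multiplies $r$ by at most $1-\eta$, changes $d$ by at most $\eta$, and preserves $\ell$.

The distortion rate function is $\Delta_W(\rho)=\min\{d:r\le\rho\}$. It is convex, continuous and nonincreasing, it is attained by matched pairs, and it vanishes exactly for $\rho\ge H(W)$ (Berger, 1971). Put

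$$\Phi_W(\beta)=\min_{K,\pi}(\beta d+r)=\min_{\rho\ge0}\big(\rho+\beta\Delta_W(\rho)\big).$$

For fixed $\pi$ the unique best channel is $K(y'|y)\propto\pi(y')e^{-\beta l(y,y')}$, so

$$\Phi_W(\beta)=\min_\pi\Big[-\sum_yW(y)\ln\sum_{y'}\pi(y')e^{-\beta l(y,y')}\Big].\tag{2}$$

Our assumptions make the bracket strictly convex in $\pi$. The optimal pair is therefore unique. We denote its values by

$$\omega_W(\beta)=\big(d_W(\beta),\,\ell_W(\beta),\,r_W(\beta)\big).$$

The noise is *homogeneous* if all $W_{uv}$ have the same distortion rate function $\Delta$. Examples are a block matrix with symmetric label noise under the zero-one loss, and pure noise under any loss. In this case the blocks also share the entropy $H$, the value $\Phi=\Phi(\beta)$ and the rate $r(\beta)$.

### 2.3 A PAC-Bayesian Converse

We use the PAC-Bayesian bound for discrete density estimation.

**Theorem 1 (Seldin and Tishby, 2010)** *Let each hypothesis map observations to a finite set $\mathcal Z$, and let $\mathcal P$ be a prior over hypotheses. For a distribution $\mathcal Q$ over hypotheses, let $p_{\mathcal Q}$ and $\hat p_{\mathcal Q}$ be the true and empirical distributions on $\mathcal Z$, averaged over $\mathcal Q$. With probability at least $1-\delta$, for all $\mathcal Q$,*

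$$D(\hat p_{\mathcal Q}\|p_{\mathcal Q})\le\frac{D(\mathcal Q\|\mathcal P)+(|\mathcal Z|-1)\ln(N+1)-\ln\delta}{N}.$$

A *layout* divides the rows into at most $k$ named classes, each contained in one type, and does the same for the columns. Empty classes are ignored. A *block* $B$ is the product of a row class and a column class. It contains a fraction $w_B$ of the entries and has a single label distribution $W_B$.

If we draw all cluster assignments and cell labels independently according to $Q$, we obtain a random labeling of the matrix. For a set of blocks $\mathcal B$, let $Q_{\mathcal B}$ be the distribution of this labeling restricted to $\mathcal B$.

**Lemma 2** *Fix $k$. For every layout and every set $\mathcal B$ of its blocks, fix a prior $\mathcal P_{\mathcal B}$ over labelings of $\mathcal B$. Then w.h.p., for every layout and every $Q$, there are pairs $(K_B,\pi_B)$ such that*

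$$L(Q)=\sum_Bw_B\ell_B,\qquad \hat L(Q)=\sum_Bw_Bd_B+o(1),\tag{3}$$

*and, for every $\mathcal B$,*

$$\sum_{B\in\mathcal B}w_Br_B\le\frac{D(Q_{\mathcal B}\|\mathcal P_{\mathcal B})}{N}+o(1).\tag{4}$$

*The error terms are uniform.*

**Proof** Let $\pi_B$ be the average of $q(\cdot|x_1,x_2)$ over $B$. Let $\hat w(B,y)$ be the fraction of observations that fall in $B$ and have label $y$, and put $w(B,y)=w_BW_B(y)$. Let $\hat K_B(\cdot|y)$ be the average prediction on those observations, or $\pi_B$ if there are none.

Apply theorem 1 to the variable that equals (block, label, predicted label) inside $\mathcal B$ and a dummy symbol outside. Its true distribution inside $\mathcal B$ is $w(B,y)\pi_B(y')$, and its empirical distribution is $\hat w(B,y)\hat K_B(y'|y)$. There are at most $k^{2n}2^{k^2}$ choices of the layout and of $\mathcal B$. A union bound and the chain rule give, w.h.p.,

$$\sum_{B\in\mathcal B,\,y}\hat w(B,y)\,D(\hat K_B(\cdot|y)\|\pi_B)\le\frac{D(Q_{\mathcal B}\|\mathcal P_{\mathcal B})}N+O(1/\alpha).$$

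By Hoeffding's inequality and a union bound over the $4^n$ submatrices, w.h.p. $|\hat w(B,y)-w(B,y)|=O(\alpha^{-1/2})$ uniformly. Set

$$K_B(\cdot|y)=\tau\hat K_B(\cdot|y)+(1-\tau)\pi_B,\qquad \tau=\min\{1,\hat w(B,y)/w(B,y)\}.$$

Convexity of the divergence gives (4). The measures $w(B,y)K_B(\cdot|y)$ and $\hat w(B,y)\hat K_B(\cdot|y)$ differ by $|w(B,y)-\hat w(B,y)|$ in the $L_1$ norm, which gives (3). ∎

### 2.4 A Matching Construction

A *scheme* is a plan for a co-clustering that does not depend on $n$. It splits the types into finitely many classes. We again index these by $u$ and $v$ and write $\mu_u,\nu_v>0$ for their masses. Each row class has a *level* $a_u\ge0$ and each column class has a level $b_v\ge0$. A row of level $a$ will spend about $\alpha a$ nats.

A block with $a_u+b_v\ge T$ may be declared *free*. All other blocks are *coded*. A coded block carries a pair of finite rate $r_{uv}$ and a *share* $f_{uv}\in[0,1]$. The share is the fraction of its entries that the rows encode, or *own*. The columns own the rest. The levels must cover the resulting loads:

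$$\sum_{v:\,(u,v)\text{ coded}}\nu_vf_{uv}r_{uv}\le a_u,\qquad\sum_{u:\,(u,v)\text{ coded}}\mu_u(1-f_{uv})r_{uv}\le b_v.\tag{5}$$

If any block is free, we require all pairs to be matched.

**Lemma 3** *For every scheme and every $\varepsilon>0$, w.h.p. there is a hard co-clustering $h$ with*

$$\mathcal I(h)\le\sum_u\mu_ua_u+\sum_v\nu_vb_v+2\varepsilon,\qquad\Big|\hat L(h)-\sum_{\text{coded}}\mu_u\nu_vd_{uv}\Big|\le\varepsilon.$$

*It has at most $e^{\alpha(\max a_u+\varepsilon)}$ row clusters and $e^{\alpha(\max b_v+\varepsilon)}$ column clusters. If no block is free, it also satisfies $|L(h)-\sum\mu_u\nu_v\ell_{uv}|\le\varepsilon$.*

The proof is given in appendix A.

## 3. Analysis of Co-clustering with Few Cells

In this section the learner may use $m_1$ row clusters and $m_2$ column clusters, where

$$m_1m_2=o(N),\qquad\frac{\ln m_i}{\alpha}\to\kappa_i\in(0,\infty].\tag{6}$$

Choose a pair for every block of types $(u,v)$. Call the choice *feasible* if, for all nonempty sets $U$ of row types and $V$ of column types,

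$$\sum_{u\in U,\,v\in V}\mu_u\nu_vr_{uv}\le\kappa_1\mu(U)+\kappa_2\nu(V).\tag{7}$$

Let $\mathcal R$ be the set of triples $(d,\ell,I)$ for which some feasible choice has

$$d=\sum\mu_u\nu_vd_{uv},\qquad\ell=\sum\mu_u\nu_v\ell_{uv},\qquad I\ge\sum\mu_u\nu_vr_{uv}.$$

This set is closed, because the pairs form a compact set and $r$ is lower semicontinuous.

**Theorem 4** *Assume (6) and fix $\varepsilon,C>0$.*

*(a) W.h.p., every allowed $Q$ with $\mathcal I(Q)\le C$ has $\omega(Q)$ within $\varepsilon$ of $\mathcal R$.*

*(b) For every $(d,\ell,I)\in\mathcal R$, w.h.p. some allowed hard $h$ has $|\hat L(h)-d|\le\varepsilon$, $|L(h)-\ell|\le\varepsilon$ and $\mathcal I(h)\le I+\varepsilon$.*

**Theorem 5** *Assume (6) and fix $\beta>0$. The function $\beta d+I$ has a unique minimizer $\omega^*$ on $\mathcal R$, and the minimizers of $F_\beta$ converge to it. There are numbers $\beta_u,\beta'_v\in(0,\beta]$ such that*

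$$\omega^*=\sum_{u,v}\mu_u\nu_v\,\omega_{W_{uv}}\big(\max\{\beta_u,\beta'_v\}\big).\tag{8}$$

*If the rates $r_{W_{uv}}(\beta)$ satisfy (7), all these numbers can be taken equal to $\beta$. If they do not and the noise is homogeneous, all can be taken equal to a solution $\beta_0<\beta$ of $r(\beta_0)=\kappa_1+\kappa_2$.*

**Remarks:**

1. Theorem 4 says that theorem 1 is exactly tight for co-clustering. Every triple that it permits through (4) is attained on a typical sample.
2. Soft assignments bring no advantage in this limit.

**Discussion:** On the sample, the minimizer performs like Shannon's optimal test channel. On new entries, it performs like an independent draw from the output distribution of that channel.

The number of clusters acts as a ceiling on $\beta$. A row type that has exhausted its clusters behaves as if $\beta$ were smaller, and each entry is fitted by whichever of its row and column has the larger effective $\beta$. With homogeneous noise the regularization path simply stops at $\beta_0$.

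### 3.1 Proofs

By the max-flow min-cut theorem, for finite rates (7) holds if and only if there are shares for which all row loads in (5) are at most $\kappa_1$ and all column loads are at most $\kappa_2$. Here block $(u,v)$ demands $\mu_u\nu_vr_{uv}$. It can be supplied by its row type, with capacity $\kappa_1\mu_u$, or by its column type, with capacity $\kappa_2\nu_v$.

**Proof of Theorem 4** For (a), apply lemma 2 to the layout given by the types. For $\mathcal B=U\times V$ use the equal mixture of two priors. Both draw the cell labels uniformly.

The first prior assigns the rows in $U$ and the columns in $V$ to uniformly random clusters. By data processing, the divergence of $Q_{\mathcal B}$ from it is at most $N(\kappa_1\mu(U)+\kappa_2\nu(V)+o(1))$.

The second is the combinatorial prior of Seldin and Tishby, with empty clusters allowed. Along dimension $i$ it draws one of the at most $2^{n+m_i}$ vectors of cluster sizes uniformly, and then a uniform assignment $h_i$ with those sizes. An i.i.d. measure is constant on assignments with given sizes. So the probability of $h_i$ is at least $2^{-n-m_i}\prod_x\bar q(h_i(x))$ for every distribution $\bar q$. Taking $\bar q$ to be the cluster marginal of $Q$ bounds the divergence by $N\mathcal I(Q)+o(N)$.

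Thus the pairs from lemma 2 have total rate at most $\mathcal I(Q)+o(1)$ and satisfy (7) up to $o(1)$. The rates are bounded, so replacing the exact proportions of types by their limits costs $o(1)$. Shrinking all pairs by a small fixed $\eta$ makes (7) hold exactly for large $n$. This proves (a).

For (b), shrink the given pairs slightly, so that (7) holds with finite $\kappa'_i<\kappa_i$. Choose shares by the flow argument, set each level equal to its load, and apply lemma 3 with no free blocks. ∎

**Proof of Theorem 5** By the flow argument, minimizing $\beta d+I$ on $\mathcal R$ amounts to minimizing

$$\sum\mu_u\nu_v(\beta d_{uv}+\rho_{uv}+\rho'_{uv})$$

over pairs and numbers $\rho_{uv},\rho'_{uv}\ge0$ with $r_{uv}\le\rho_{uv}+\rho'_{uv}$. The constraints are $\sum_v\nu_v\rho_{uv}\le\kappa_1$ and $\sum_u\mu_u\rho'_{uv}\le\kappa_2$.

This program is convex and its constraints are strictly feasible. It therefore has Lagrange multipliers $\mu_u\lambda_u$ and $\nu_v\lambda'_v$, which vanish for slack constraints. In any solution, the pair in block $(u,v)$ minimizes $\beta d+(1+\min\{\lambda_u,\lambda'_v\})r$. That pair is unique, which gives (8) with $\beta_u=\beta/(1+\lambda_u)$ and $\beta'_v=\beta/(1+\lambda'_v)$.

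If the unconstrained optimum is feasible, zero multipliers work. Suppose instead that the noise is homogeneous and $r(\beta)>\kappa_1+\kappa_2$. The function $r(\cdot)$ is continuous by uniqueness and tends to zero at zero, so $\beta_0$ exists. The optimal pairs at $\beta_0$, with $\rho_{uv}=\kappa_1$ and $\rho'_{uv}=\kappa_2$, saturate every constraint. They minimize the Lagrangian with all $\lambda_u=\lambda'_v=\beta/\beta_0-1$, so they are optimal.

Finally, theorem 4(b) shows that $\inf F_\beta$ is asymptotically at most the value of $\omega^*$. By theorem 4(a), every $\varepsilon$-minimizer is close to a point of $\mathcal R$ of nearly minimal value. By compactness and uniqueness, such a point is close to $\omega^*$. ∎

## 4. Analysis of Co-clustering with an Unrestricted Number of Clusters

From now on all co-clusterings are allowed, so the information term is the only regularizer. We assume homogeneous noise and fix $\beta>0$.

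Consider a row of level $a$ that owns a fraction $t$ of its entries. Its best contribution to the trade-off is

$$\chi(a,t)=a+\beta t\,\Delta(a/t),\qquad\chi(a,0)=a.$$

For finite $T$ define

$$\Psi(T)=\inf_{\substack{s,t\in[0,1],\ a,b\ge0\\ a+b\ge T}}\Big\{st\,\Phi+(1-s)\chi(a,t)+(1-t)\chi(b,s)\Big\},\tag{9}$$

and put $\Psi(\infty)=\Phi$. The choice $s=t=1$ shows that $\Psi\le\Phi$.

**Theorem 6** *The infimum of $F_\beta$ over all co-clusterings converges in probability to $\Psi(T)$.*

To locate the point where $\Psi$ drops below $\Phi$, let $\Gamma(\rho)=\rho+\beta\Delta(\rho)-\Phi\ge0$ and define

$$A(\theta)=\sup_{\rho\ge0}\frac{\theta\rho}{\theta+\Gamma(\rho)},\qquad T^*(\beta)=\sup_{0<\theta<\Phi}\big[A(\theta)+A(\Phi-\theta)\big].\tag{10}$$

**Theorem 7** *The threshold satisfies $\Phi+r(\beta)\le T^*\le2\Phi$.*

*(a) If $T>T^*$, then $\Psi(T)=\Phi$ and the minimizers converge to $\sum\mu_u\nu_v\,\omega_{W_{uv}}(\beta)$.*

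*(b) If $T<T^*$, then $\Psi(T)<\Phi$. For every $\varepsilon>0$, w.h.p. some hard $\varepsilon$-minimizer has at least a fraction $1-\Psi(T)/\Phi-\varepsilon$ of the matrix in cells without observations. The labels of these cells can be changed at will without affecting $F_\beta$.*

**Corollary 8** *Let*

$$J=\begin{cases}H,&T\ge2H,\\[2pt] T-\dfrac{T^2}{4H},&T\le2H.\end{cases}$$

*For every $\gamma>0$ and every sufficiently small $\varepsilon>0$, w.h.p. $\inf\{\mathcal I(Q):\hat L(Q)\le\varepsilon\}$ is within $\gamma$ of $J$.*

**Discussion:** Formula (9) describes a division of the matrix into four parts. A fraction $1-s$ of the rows are *rich* and have level $a$. A fraction $1-t$ of the columns are rich and have level $b$. The others are *poor*.

| | poor columns | rich columns |
|---|---|---|
| **poor rows** | encoded at rate $r(\beta)$ | encoded by the columns at rate $b/s$ |
| **rich rows** | encoded by the rows at rate $a/t$ | memorized |

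This division has no counterpart in the data. It is optimal even for pure noise, where all rows are statistically identical.

Giving every observation its own cell costs $T$, so one might expect memorization to begin at $T=\Phi$. Since the rich rows and columns use their information twice, it begins earlier. As $\beta\to\infty$, both $\Phi$ and $r(\beta)$ tend to $H$, and $T^*$ tends to $2H$. Memorization then starts at half the expected sample size.

Note also the direction of the transition. Since $T\approx n\ln n/N$, it is *additional* data that moves a fixed $\beta$ from case (a) to case (b).

The lower bound in theorem 6 takes three steps. We pass to hard co-clusterings, extract a scheme from each, and show that no scheme beats the four-part one.

### 4.1 From Co-clusterings to Schemes

The first step uses the strong functional representation lemma, stated here in nats.

**Theorem 9 (Li and El Gamal, 2018)** *For finite random variables $X,C$ there is a random function $h$, independent of $X$, such that $(X,h(X))$ has the distribution of $(X,C)$ and $H(h(X)\mid h)\le I(X;C)+\ln(I(X;C)+1)+4$.*

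Apply it independently to the rows and the columns, and draw the cell labels independently. Every $Q$ with $\mathcal I(Q)\le\beta+1$ then yields a random hard co-clustering $h$ with

$$\mathbb E\hat L(h)=\hat L(Q),\qquad\mathbb EL(h)=L(Q),\qquad\mathbb E\,\mathcal I(h)\le\mathcal I(Q)+o(1).\tag{11}$$

Now fix a finite $T_0\in(0,T)$ and $\eta>0$. Given a hard $h$, assign to a row whose cluster has $n'$ members the level

$$\min\Big\{T_0,\ \eta\Big\lceil\frac{\ln(n/n')}{\alpha\eta}\Big\rceil\Big\},$$

and do the same for the columns. The *layout of $h$* groups rows and columns by type and level. The number of its classes is bounded. For this layout, $\mu_u$ and $\nu_v$ denote the exact proportions of the classes. We call a block free if $a_u+b_v\ge T_0$ and coded otherwise.

Given shares on the coded blocks, the owned fractions are

$$t_u=\sum_{v:\,(u,v)\text{ coded}}\nu_vf_{uv},\qquad s_v=\sum_{u:\,(u,v)\text{ coded}}\mu_u(1-f_{uv}).$$

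**Lemma 10** *W.h.p., for every hard $h$ there are pairs on its layout that satisfy (3), and shares on its coded blocks, such that*

$$F_\beta(h)\ge\sum_{\text{coded}}\mu_u\nu_v(\beta d_{uv}+r_{uv})-2\eta-o(1),\tag{12}$$

$$F_\beta(h)\ge\sum_u\mu_u\chi(a_u,t_u)+\sum_v\nu_v\chi(b_v,s_v)-2\eta-o(1).\tag{13}$$

**Proof** For a hard co-clustering the mutual information is the entropy of the cluster sizes. Hence

$$\mathcal I(h)\ge\sum\mu_ua_u+\sum\nu_vb_v-2\eta.\tag{14}$$

Fix a layout and sets of classes $U,V$, and let $\mathcal B$ consist of the coded blocks in $U\times V$. Let $\mathcal P_{\mathcal B}$ be uniform over the labelings of $\mathcal B$ produced by hard co-clusterings with this layout. We count these labelings.

A row class that occurs in $\mathcal B$ has $a_u<T_0$. Its rows therefore lie in clusters of size at least $ne^{-\alpha a_u}$, and it meets at most $e^{\alpha a_u}$ clusters. Number these clusters within the class, and treat the columns likewise. A labeling of $\mathcal B$ is determined by the numbers of its rows and columns and by one table per block. Each table has at most $e^{\alpha(a_u+b_v)}\le e^{\alpha T_0}\le n$ cells for large $n$. The tables thus contribute $O(n)=o(N)$ to the logarithm of the count, and lemma 2 gives

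$$\sum_{\text{coded in }U\times V}\mu_u\nu_vr_{uv}\le\sum_{u\in U}\mu_ua_u+\sum_{v\in V}\nu_vb_v+\varepsilon_n\tag{15}$$

for all $U,V$, with $\varepsilon_n\to0$. Taking all classes and using (3) and (14) proves (12).

By (15) and the max-flow min-cut theorem, all but $\varepsilon_n$ of the total demand can be supplied. That is, there are shares and rates $\tilde r_{uv}\le r_{uv}$ that satisfy (5) and $\sum_{\text{coded}}\mu_u\nu_v(r_{uv}-\tilde r_{uv})\le\varepsilon_n$.

Since $d_{uv}\ge\Delta(r_{uv})$ and $\Delta$ is bounded and uniformly continuous,

$$\hat L(h)\ge\sum_{\text{coded}}\mu_u\nu_v\Delta(\tilde r_{uv})-o(1).$$

Split each term between its row and its column according to the share. By Jensen's inequality and (5),

$$\sum_{v:\,(u,v)\text{ coded}}\nu_vf_{uv}\Delta(\tilde r_{uv})\ge t_u\Delta(a_u/t_u),$$

with the right side read as zero if $t_u=0$. The same holds for the columns. Together with (14) this proves (13). ∎

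### 4.2 An Inequality for Ferrers Diagrams

When the classes are sorted by level, the free blocks form a Ferrers diagram, which may have many steps. The following inequality lets us compare it with a single rectangle.

**Lemma 11** *For any masses and levels, and any shares on the coded blocks,*

$$\sum_{(u,v)\text{ free}}\frac{\mu_u\nu_v}{(1-t_u)(1-s_v)}\le1.$$

**Proof** If $(u,v)$ is free, then $1-t_u\ge\nu_v>0$ and $1-s_v\ge\mu_u>0$. The function $1/(xy)$ is convex for $x,y>0$, so the sum is convex in the shares. We may therefore assume that each coded block is owned entirely by its row class or entirely by its column class.

Give the classes independent exponential clocks with rates $\mu_u$ and $\nu_v$. For a free block $(u,v)$, let $\mathcal E_{uv}$ be the event that both of the following hold:

- $v$ rings first among the classes $v'$ for which $(u,v')$ is not row-owned.
- $u$ rings first among the classes $u'$ for which $(u',v)$ is not column-owned.

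Its probability is $\frac{\nu_v}{1-t_u}\cdot\frac{\mu_u}{1-s_v}$. It suffices to show that these events are disjoint.

Suppose that $\mathcal E_{uv}$ and $\mathcal E_{u'v'}$ both occur for distinct free blocks. Then $u\ne u'$ and $v\ne v'$, because only one clock in a set rings first. Since

$$(a_u+b_{v'})+(a_{u'}+b_v)\ge2T_0,$$

one of $(u,v')$ and $(u',v)$ is free. By symmetry, let it be $(u,v')$.

Then $\mathcal E_{uv}$ implies that $v$ rings before $v'$, and $\mathcal E_{u'v'}$ implies that $u'$ rings before $u$. The first fact is compatible with $\mathcal E_{u'v'}$ only if $(u',v)$ is row-owned. The second is compatible with $\mathcal E_{uv}$ only if $(u',v)$ is column-owned. A block cannot be both. ∎

### 4.3 Proofs

We first record two facts about the objective in (9). Both rest on $\chi(a,t)\ge\max\{a,\Phi t\}$.

For $t<1$ put $\zeta(a,t)=(\chi(a,t)-\Phi t)/(1-t)\ge0$. For $s,t<1$, expanding shows that the objective equals

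$$\Phi+(1-s)(1-t)\big[\zeta(a,t)+\zeta(b,s)-\Phi\big].\tag{16}$$

Next put $x=\chi(a,t)$ and $y=\chi(b,s)$. If $x\ge\Phi$, the objective is at least $st\Phi+(1-s)\Phi+(1-t)s\Phi=\Phi$, and likewise if $y\ge\Phi$. Otherwise write it as

$$\Phi-\frac{(\Phi-x)(\Phi-y)}\Phi+\frac{(x-\Phi t)(y-\Phi s)}\Phi .$$

The last term is nonnegative and $x+y\ge T$. The inequality of arithmetic and geometric means gives

$$\Psi(T)\ge\Phi-\frac{(\Phi-T/2)_+^2}{\Phi}.\tag{17}$$

**Proof of Theorem 6** We start with the upper bound. For finite $T$, take a point in (9). By continuity we may assume $0<s,t<1$. Split every type into a poor and a rich class in the proportions of the table above.

Declare the rich-by-rich blocks free. Let the rich side own the mixed blocks, with matched pairs attaining $\Delta(a/t)$ and $\Delta(b/s)$. Let the poor rows own the poor-by-poor blocks, with the optimal pair at $\beta$. Poor rows then have level $t\,r(\beta)$ and poor columns have level zero. By lemma 3 the value of the objective is attained up to any $\varepsilon$. For $T=\infty$, make all rows and columns poor.

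For the lower bound, take a hard $h$ and the shares from lemma 10. Let $\varphi$ be the total mass of the free blocks, so that $\sum\mu_ut_u+\sum\nu_vs_v=1-\varphi$. The free blocks occupy at most a fraction $1-t_u$ of a row of class $u$. Hence

$$\chi(a_u,t_u)\ge\Phi t_u+\sum_{v:\,(u,v)\text{ free}}\nu_v\,\zeta(a_u,t_u),$$

and similarly for the columns. Substitution in (13) gives

$$F_\beta(h)\ge\Phi+\sum_{\text{free}}\mu_u\nu_v\big[\zeta(a_u,t_u)+\zeta(b_v,s_v)-\Phi\big]-2\eta-o(1).\tag{18}$$

For a free block, the point $(s,t,a,b)=(s_v,t_u,a_u,b_v)$ is admissible in the definition of $\Psi(T_0)$. By (16), the bracket in (18) is at least

$$-\frac{\Phi-\Psi(T_0)}{(1-t_u)(1-s_v)}.$$

Since $\Phi-\Psi(T_0)\ge0$, lemma 11 yields $F_\beta(h)\ge\Psi(T_0)-2\eta-o(1)$. By (11) the same bound holds for soft co-clusterings.

It remains to let $\eta\to0$ and $T_0\to T$. Increasing $a$ by $\varepsilon$ increases $\chi(a,t)$ by at most $\varepsilon$, so the nondecreasing function $\Psi$ is 1-Lipschitz. This settles finite $T$. For $T=\infty$, (17) shows that $\Psi(T_0)=\Phi$ once $T_0\ge2\Phi$. ∎

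**Proof of Theorem 7** The function $A(\theta)$ is nondecreasing and $A(\theta)/\theta$ is nonincreasing. The choices $\rho=r(\beta)$ and $\rho\to\infty$ show that $A(\theta)\ge\max\{r(\beta),\theta\}$. Since $\rho\le\Phi+\Gamma(\rho)$, we have $A(\theta)\le\Phi$ for $\theta\le\Phi$. The bounds on $T^*$ follow.

*(a)* We claim that $a\le A(\theta)$ whenever $\theta>\zeta(a,t)$. For $t=0$ this follows from $a=\zeta(a,0)<\theta$. For $t>0$ put $\rho=a/t$. The assumption reads $t\Gamma(\rho)<(1-t)\theta$, that is, $t<\theta/(\theta+\Gamma(\rho))$. Multiplying by $\rho$ proves the claim.

Choose $T_0\in(T^*,T)$. For a free block and any $\theta>\zeta(a_u,t_u)$ and $\theta'>\zeta(b_v,s_v)$, the claim and the two monotonicity properties give

$$T_0\le A(\theta)+A(\theta')\le T^*\max\Big\{1,\frac{\theta+\theta'}\Phi\Big\}.$$

Thus $\zeta(a_u,t_u)+\zeta(b_v,s_v)\ge\Phi T_0/T^*$, and (18) becomes

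$$F_\beta(h)\ge\Phi+\varphi\,\Phi\Big(\frac{T_0}{T^*}-1\Big)-2\eta-o(1).\tag{19}$$

With (11) and theorem 6, this gives $\Psi(T)=\Phi$.

Suppose that $F_\beta(h)\le\Phi+\varepsilon$. By (19), $\varphi=O(\varepsilon+\eta)+o(1)$. Then (12) gives

$$\sum_{\text{coded}}\mu_u\nu_v(\beta d_{uv}+r_{uv}-\Phi)=O(\varepsilon+\eta)+o(1).$$

All terms are nonnegative, so the excess $\beta d_{uv}+r_{uv}-\Phi$ is small outside a set of blocks of small mass. By compactness, lower semicontinuity and uniqueness, a pair with small excess is close to the optimal pair. The losses are bounded, so (3) shows that $\hat L(h)$ and $L(h)$ approach the claimed values as $\varepsilon,\eta\to0$.

For a soft near-minimizer, take the random $h$ of (11). Its value is always at least $\Phi-2\eta-o(1)$, and its mean value is close to $\Phi$. By Markov's inequality, $h$ is a near-minimizer with probability close to one. The conclusion for the two losses passes to $Q$ by averaging. The conclusion for $\mathcal I(Q)$ follows from (1).

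*(b)* By (10) there are $\theta,\theta'>0$ with $\theta+\theta'=\Phi$, rates $\rho,\rho'$, and numbers

$$0<t<\frac\theta{\theta+\Gamma(\rho)},\qquad0<s<\frac{\theta'}{\theta'+\Gamma(\rho')}$$

such that $t\rho+s\rho'>T$. With $a=t\rho$ and $b=s\rho'$ we have $\zeta(a,t)<\theta$ and $\zeta(b,s)<\theta'$. So (16) gives $\Psi(T)<\Phi$.

Take $T_0=T-\eta$ and a hard $\eta$-minimizer $h$, which exists w.h.p. by the proof of theorem 6. Since $\zeta\ge0$, (18) gives

$$\varphi\ge1-\Psi(T)/\Phi-O(\eta)-o(1).$$

Levels depend only on cluster sizes, so the free blocks together form a union of cells. If such a cell has $n_1$ rows and $n_2$ columns, then

$$n_1n_2\le n^2e^{-\alpha(T-3\eta)}=ne^{\alpha(3\eta+o(1))}.$$

Split every cluster as evenly as possible into $g=\lceil e^{2\alpha\eta}\rceil$ parts, keeping all predictions. This adds at most $4\eta+o(1)$ to $F_\beta$. Each new cell in the free region has at most $(n_1/g+1)(n_2/g+1)=o(n/\alpha)$ entries. At most $N=\alpha n$ of these cells contain an observation, and together they cover $o(n^2)$ entries. Taking $\eta$ small completes the proof. ∎

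**Proof of Corollary 8** The matched identity channel has $d=0$ and $r=H$. Use it in every coded block. For $T\ge2H$, code the whole matrix. For $T<2H$, use the four-part scheme with $a=b=T/2$ and $s=t=T/(2H)$. Its total level is

$$stH+(2-s-t)\frac T2=T-\frac{T^2}{4H}.$$

Lemma 3 gives the upper bound.

Conversely, if $\hat L(Q)\le\varepsilon$, then theorem 6 gives $\mathcal I(Q)\ge\Psi(T)-\beta\varepsilon-o(1)$ for any fixed $\beta$. As $\beta\to\infty$ we have $\Phi\to H$, so the right side of (17) tends to $J$. Choose $\beta$ large and then $\varepsilon$ small. ∎

## 5. Applications

In this section we work under the assumptions of theorem 5 or of theorem 7(a).

**Which values of $\beta$ are safe.** Suppose that each block has a unique label $y^*$ of least expected loss. By the optimality conditions for (2), the optimal $\pi$ is the point mass at $y^*$ exactly when

$$\sum_yW(y)\,e^{\beta(l(y,y^*)-l(y,y'))}\le1\quad\text{for all }y'.\tag{20}$$

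The limiting test loss equals the Bayes loss if and only if (20) holds in every block. This does not depend on $\kappa_1$ and $\kappa_2$, because point masses have rate zero and leave the constraints (7) slack.

Condition (20) defines the critical slope of the rate distortion function (Berger, 1971). In learning theory it is known as the central condition (van Erven et al., 2015). For the zero-one loss, it says that $e^\beta$ is at most the ratio of the two largest label probabilities.

**Binary labels.** Let a binary block matrix be observed with flip probability $\gamma\in(0,1/2)$, under the zero-one loss. For $\beta\le\ln\frac{1-\gamma}\gamma$ the minimizers converge to $(\gamma,\gamma,0)$. For larger $\beta$, put $\tau=1/(1+e^\beta)$ and let $H_b$ be the binary entropy. As long as the number of clusters is not binding,

$$\hat L\to\tau,\qquad L\to\gamma+(1-2\gamma)\frac{\gamma-\tau}{1-2\tau},\qquad\mathcal I\to H_b(\gamma)-H_b(\tau).$$

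The test loss rises continuously from $\gamma$ towards $2\gamma(1-\gamma)$, the asymptotic loss of the nearest neighbor rule. This is tempered overfitting in the sense of Mallinar et al. (2022).

**Star ratings.** Measure the absolute loss in stars, which only rescales $\beta$. Taking $y'=y^*+1$ in (20) gives the necessary condition

$$\beta\le\ln\frac{P(Y\le y^*)}{P(Y>y^*)}.$$

So $\beta=1$ overfits as soon as more than $1/(1+e)\approx27\%$ of the ratings in some block lie above its median.

This agrees with the MovieLens experiments of Seldin and Tishby, where large grids preferred $\beta<1$. The ceiling $\beta_0$ in theorem 5 agrees with their observation that a small grid tolerates large $\beta$. The agreement is qualitative only, since those data are not sampled uniformly and their algorithm finds local minima.

## 6. Related Work

Statistical guarantees for co-clustering were given by Seldin and Tishby (2010), Choi and Wolfe (2014) and Gao et al. (2016). The last work obtains the minimax rate $(m_1m_2+n\ln m_1+n\ln m_2)/N$ up to constants. Such results identify the limiting loss when this ratio tends to zero. We work where it does not, so the constants determine the answer.

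Grünwald and Langford (2007) showed that minimum description length classifiers can be inconsistent. Zhu and Srebro (2025) determined the worst limiting error over priors and distributions along the regularization path of such classifiers. Zhu et al. (2026) extended this to PAC-Bayesian rules. Both papers concern binary labels.

For specific model classes, Manoj and Srebro (2023) and Harel et al. (2024) obtained the error $2\gamma(1-\gamma)$ for shortest interpolating programs and smallest interpolating networks. They match a construction with an information inequality, and section 3 follows the same logic. It gives the value on each instance along the whole path, for general labels and losses, and under the capacity constraints of a grid. We know of no earlier counterpart to section 4. The penalty there is not a description length, because the label table is free, and the optimum falls below Shannon's limit.

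Donoho (2002) and Weissman and Ordentlich (2005) showed that good lossy codes imitate the optimal test channel on the data they encode. This corresponds to the training side of theorem 5.

Lemma 3 uses the likelihood encoder (Song et al., 2016), analyzed by Jensen's inequality as in Yassaee et al. (2013). Storing an edge at one endpoint and addressing it by the color of the other is familiar from graph labeling and graph homomorphisms (Kannan et al., 1992; Alon and Marshall, 1998). The proof of lemma 11 uses random orders in the manner of Lubell (1966) and Katona (1974). We have not seen the inequality itself before.

## 7. Discussion and Future Work

For homogeneous noise and an unrestricted number of clusters, the trade-off has three regimes. With small $\beta$ and fewer than $n\ln n/T^*(\beta)$ observations, its minimizer attains the Bayes loss, provided that each block has a unique best label. With larger $\beta$ it encodes part of the noise, at a price given exactly by rate distortion theory. With more observations it gains by memorizing, and its value no longer controls the predictions on a constant fraction of the matrix.

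Our results are asymptotic and concern global minimizers under uniform sampling. Section 4 also assumes homogeneous noise. We have not determined the test loss at $T=T^*$, or the limit for restricted grids with at least of order $N$ cells. It is also open whether alternating minimization reaches the values computed here. For arrays of three or more dimensions, several rich coordinates can share a coded entry, and lemma 11 would need a replacement.

## Appendix A. Proof of Lemma 3

**Clusters and labels.** Split the rows and columns into classes whose proportions converge to the masses of the scheme. Let $G=\lceil\alpha^3\rceil$, which is $o(n)$. Color the members of each class cyclically with $0,\dots,G-1$.

In a coded block $(u,v)$, an entry with colors $g,g'$ is owned by its row if $(g+g')\bmod G<f_{uv}G$, and by its column otherwise. Within the block, each row then owns a fraction $f_{uv}+o(1)$ of its entries, and each column a fraction $1-f_{uv}+o(1)$.

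A row cluster is a triple (class $u$, color $g$, index $j$), where

$$1\le j\le J_u=\big\lceil e^{\alpha(a_u+\varepsilon/2)}\big\rceil.$$

For each row cluster and each $(v,g')$ with $(u,v)$ coded, draw an independent symbol from $\pi_{uv}$. Treat the columns symmetrically, with $J'_v$ indices. A cell in a coded block is labeled by the symbol that its owner holds for the class and color of the other side.

However the indices are chosen, the bounds on the numbers of clusters hold for large $n$. So does the bound on $\mathcal I$, because $H(C_1)\le\alpha(\sum\mu_ua_u+\varepsilon/2+o(1))$ and likewise for $C_2$.

**Expected loss.** Fix a row cluster and a column class. Average over the $G$ colors the expected loss of the symbol, counting zero for colors that the row does not own. By Hoeffding's inequality, this average is within $\alpha^{-1/2}$ of its mean $f_{uv}\ell_{uv}+O(1/G)$, except with probability at most $2e^{-2\alpha^2}$.

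There are only $e^{O(\alpha)}$ clusters. So w.h.p. the estimate holds for all row clusters, and symmetrically for all column clusters. If no block is free, it follows that $L(h)=\sum\mu_u\nu_v\ell_{uv}+o(1)$ for every choice of indices.

**Choice of indices.** Fix a row of class $u$, and let $O$ be the set of observations it owns. For $i\in O$, let $Y_i$ be the observed label and $(K_i,\pi_i)$ the pair of its block. For a sequence of predictions $\mathbf y'=(y'_i)_{i\in O}$ put

$$\Lambda(\mathbf y')=\prod_{i\in O}\frac{K_i(y'_i|Y_i)}{\pi_i(y'_i)}.$$

Let $\Lambda_j$ be the value of $\Lambda$ on the predictions that index $j$ would produce. The row picks $j$ with probability

$$\frac{\Lambda_j}{J_u/\alpha+\sum_{j'}\Lambda_{j'}},$$

and with the remaining probability it picks a uniform index. All rows and columns choose in this way, with independent randomization.

**Empirical loss on coded blocks.** With probability $1-O(\alpha^2/G)$, the observations in the row have distinct column colors. Condition on such a sample. The symbols involved are then independent, and $\mathbb E\Lambda_j=1$. By symmetry among the indices and Jensen's inequality, the row predicts $\mathbf y'$ with probability at least

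$$J_u\prod_{i\in O}\pi_i(y'_i)\cdot\frac{\Lambda(\mathbf y')}{J_u/\alpha+\Lambda(\mathbf y')+J_u-1}\ \ge\ \frac{\prod_{i\in O}K_i(y'_i|Y_i)}{1+1/\alpha+\Lambda(\mathbf y')/J_u}.\tag{21}$$

Compare this with an ideal experiment, in which the sample is drawn as before and each prediction is drawn independently from $K_i(\cdot|Y_i)$. There, $\alpha^{-1}\ln\Lambda$ is a sum of $N$ independent terms with total variance $O(1/\alpha)$. Its mean tends to the row load in (5), which is at most $a_u$. Hence $\Lambda/J_u\to0$ in probability. By (21), the joint distribution of the sample and the row's predictions is within $o(1)$ of the ideal one in total variation, uniformly over rows.

The same variance calculation for the loss now shows that

$$\frac1\alpha\sum_{i\in O}l(Y_i,y'_i)\to\sum_{v:\,(u,v)\text{ coded}}\nu_vf_{uv}d_{uv}$$

in probability. The left side has bounded second moment, so the convergence also holds in $L^1$. Average over the rows and add the corresponding average over the columns. The coded blocks then contribute $\sum_{\text{coded}}\mu_u\nu_vd_{uv}+o(1)$ to $\hat L(h)$, in probability.

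**Free blocks.** Label each cell of a free block with the label of an observation in it, or arbitrarily if it has none. It suffices to show that few observations share a free cell.

Condition on the symbols and on the positions of the observations. The indices of different rows and columns depend on disjoint sets of observed labels, so they are independent. The pairs are matched, so $\Lambda_j$ has mean one over the observed labels. A row therefore picks any given index with probability at most $(\alpha+1)/J_u$, and similarly for a column.

Two observations in a free block that lie in different rows and different columns thus share a cell with probability at most

$$\frac{(\alpha+1)^2}{J_uJ'_v}\le(\alpha+1)^2e^{-\alpha(T+\varepsilon)}.$$

Two observations in the same row can share a cell only if their columns have the same color. A given pair has both properties with unconditional probability $O(1/(nG))$, and the same holds with rows and columns exchanged.

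Since $N=\alpha n=e^{\alpha(T+o(1))}$, both probabilities are $o(1/N)$. The expected fraction of observations that share a free cell tends to zero, and so does the contribution of the free blocks to $\hat L(h)$.

All the required properties hold w.h.p. over the sample and the auxiliary randomness. Hence a suitable $h$ exists w.h.p. over the sample. ∎

## References

N. Alon and T. H. Marshall. Homomorphisms of edge-colored graphs and Coxeter groups. *Journal of Algebraic Combinatorics*, 1998.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

D. Choi and P. J. Wolfe. Co-clustering separately exchangeable network data. *Annals of Statistics*, 2014.

D. L. Donoho. The Kolmogorov sampler. Technical report, Stanford University, 2002.

C. Gao, Y. Lu, Z. Ma, and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 2016.

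P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.

I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.

S. Kannan, M. Naor, and S. Rudich. Implicit representation of graphs. *SIAM Journal on Discrete Mathematics*, 1992.

G. O. H. Katona. Solution of a problem of A. Ehrenfeucht and J. Mycielski. *Journal of Combinatorial Theory A*, 1974.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1966.

N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.

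N. S. Manoj and N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

Y. Seldin and N. Tishby. A PAC-Bayesian approach to unsupervised learning with application to co-clustering analysis. Manuscript. Revised as: PAC-Bayesian analysis of co-clustering and beyond. *Journal of Machine Learning Research*, 2010.

E. C. Song, P. Cuff, and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory*, 2016.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 2015.

T. Weissman and E. Ordentlich. The empirical distribution of rate-constrained source codes. *IEEE Transactions on Information Theory*, 2005.

M. H. Yassaee, M. R. Aref, and A. Gohari. A technique for deriving one-shot achievability results in network information theory. *ISIT*, 2013.

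X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

X. Zhu, M. I. Ohannessian, and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
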